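# Approximation in Subexponential Time for Tree-Like Weighted Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Niedermeier solved Tree-like Weighted Set Cover exactly in $3^k\cdot|I|^{O(1)}$ time, where $k$ denotes the maximum subset size and $|I|$ the input length. We ask how good a cover can be found when only a fraction of this exponent is affordable. Our main result is a deterministic algorithm that, for rational weights and every integer $r$ with $3\le r\le k$, achieves approximation factor $\ln r+4\ln\ln r+O(1)$ in $2^{k/r}\cdot|I|^{O(1)}$ time. Thus, up to lower-order terms in the factor, the known trade-off for Weighted Set Cover remains valid when the size of the base set is replaced by the width of a given tree decomposition of the primal graph. Under the Exponential Time Hypothesis, the leading term is optimal for $r=k^{\alpha}$ with fixed $0<\alpha<1$. We also determine the worst-case weight needed to leave at most $k/2$ uncovered elements in every subset: it is $\Theta(\log\log^*k)$ times the fractional optimum.

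*Keywords:* NP-hard problems, (Weighted) Set Cover, acyclic hypergraphs, treewidth, exponential-time approximation, Steiner Multicut in Trees.

## 1 Introduction

Exact algorithms and approximation algorithms are two standard responses to NP-hardness. Between them lies a range of algorithms that spend more than polynomial time in return for a better approximation factor. This range is fairly well understood for Weighted Set Cover when time is measured by the size $n$ of the base set. In this paper we measure it by a structural parameter that may be far smaller than $n$.

The problem we consider is Tree-like Weighted Set Cover (TWSC), introduced by Guo and Niedermeier [8]. Its subsets form the nodes of a tree, and the subsets containing any fixed element must be connected in this tree. Guo and Niedermeier gave an exact algorithm with exponential term $3^k$, where $k$ is the maximum subset size. They also pointed out that the same parameter governs polynomial-time approximation. Indeed, the greedy algorithm has factor $H_k\le\ln k+1$ [3], and local search improves this to $H_k-1/(8k)$ [9]. So one parameter controls both ends of the range, and it is natural to ask what lies between them: which factor can be achieved in $2^{k/r}\cdot|I|^{O(1)}$ time?

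With $n$ in place of $k$, an answer is known. Cygan, Kowalik, Pilipczuk, and Wykurz [5] (see also [6]) obtain factor about $1+\ln r$ with exponential term $2^{O(n/r)}$. They cover greedily until $n/r$ elements remain and solve the rest exactly. Cygan, Halldórsson, and Kortsarz [4] proved an essentially matching lower bound, under the Exponential Time Hypothesis (ETH), when $r$ is a fixed power of $n$. For the parameter $k$, the only trade-off we are aware of follows from a coloring argument that Czumaj, Halldórsson, Lingas, and Nilsson [7] used for Independent Set. It gives factor $r$ with exponential term $2^{O(k/r)}$ (see Section 2.2). Chalermsook et al. [2] transferred polynomial-time approximation factors for unweighted Independent Set from the number of vertices to treewidth. Their method discards parts of the instance, which a covering problem does not permit.

We show that factor $\ln r+4\ln\ln r+O(1)$ can be achieved deterministically in $2^{k/r}\cdot|I|^{O(1)}$ time, for rational weights and $3\le r\le k$. For large $r$, this improves exponentially on the factor $r$. In particular, for fixed $0<\gamma<1$ and large $k$, factor $(1-\gamma)\ln k$ is possible with exponential term $2^{O(k^\gamma\log^4k)}$, and under ETH the exponent $\gamma$ cannot be lowered. The trade-off carries over to Weighted Set Cover with a given tree decomposition and to Steiner Multicut in Trees.

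One might hope to imitate [5] by choosing subsets until every subset has few uncovered elements, and then calling the exact algorithm. We determine what this costs relative to the fractional optimum. Halving the number of uncovered elements in the whole base set costs a constant multiple of it. By way of contrast, leaving at most $k/2$ uncovered elements in every subset costs a multiple of $\Theta(\log\log^*k)$ in the worst case. Hence this approach, charged against the fractional optimum, cannot give a factor depending only on $r$. Our algorithm instead allows subsets to remain large. It ensures only that few of the remaining elements must be carried through any tree node on their way to the subsets of an optimal cover.

## 2 Preliminaries and Basic Facts

We write $\log$ for the binary logarithm, and $\log^*k$ for the number of times it must be applied to $k$ to reach a value of at most 1. Constants hidden in $O$-notation are absolute unless a fixed $\gamma$ is involved.

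### 2.1 Tree-Like Weighted Set Cover

**Tree-like Weighted Set Cover (TWSC)** [8]:
**Input:** A base set $S$ of $n$ elements, a collection $C$ of $m$ subsets whose union is $S$, positive rational weights $w(c)$ for $c\in C$, and a tree $T$ with node set $C$ in which, for every $s\in S$, the nodes containing $s$ are connected.
**Task:** Find a minimum weight subcollection of $C$ covering $S$.

The connectivity condition is called the *consistency property*. Different nodes may be equal as sets, and nodes may be empty. The algorithms use only that every subset has at most $k$ elements. We denote the optimal weight by $\mathrm{OPT}$ and the *fractional optimum* by
$$\mathrm{LP}:=\min\Big\{\sum_c w(c)x_c \;:\; x\ge0,\ \sum_{c\ni s}x_c\ge1\text{ for all }s\in S\Big\}\le \mathrm{OPT}.$$

Root $T$ arbitrarily. A node $u$ is *above* $v$, and $v$ is *below* $u$, if $u$ lies on the path from the root to $v$. Both terms include the case $u=v$. The nodes below $c$ form the subtree $T[c]$. Let $\operatorname{top}(s)$ be the highest node containing $s$. We fix a linear order $\prec$ on $S$ along which the depth of $\operatorname{top}(s)$ is nondecreasing.

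### 2.2 A Simple Trade-Off and a Lower Bound

The argument of [7] gives the following baseline.

**Proposition 1** *For every integer $1\le r\le k$, TWSC can be approximated within factor $r$ in $3^{k/r}\cdot|I|^{O(1)}$ time.*

**PROOF.** If $s'\prec s$ lie in a common subset, then $s'\in\operatorname{top}(s)$ by consistency. Greedy coloring along $\prec$ therefore uses at most $k$ colors and gives distinct colors to the elements of each subset. Divide the colors into $r$ groups of size at most $\lceil k/r\rceil$. Cover the elements of each group optimally with the algorithm of [8], and take the union. □

For the lower bound we use [4, Theorem 2.6]. It states that, assuming ETH, for $0<\delta<\gamma<1$ no algorithm approximates Set Cover within factor $(1-\gamma)\ln n$ in $\exp(n^{\gamma-\delta})\cdot m^{O(1)}$ time.

**Proposition 2** *Assume ETH and let $0<\delta<\gamma<1$. No algorithm approximates TWSC within factor $(1-\gamma)\ln k$, for all sufficiently large $k$, in $\exp(k^{\gamma-\delta})\cdot|I|^{O(1)}$ time.*

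**PROOF.** Use the reduction of [8, Proposition 3]. The subsets of a Set Cover instance become unit-weight leaves of a star whose center is $S$, with weight $m+1$. Then $k=n$. A cover using the center can be replaced by the lighter cover consisting of all leaves. □

### 2.3 Two Probabilistic Tools

The first tool is a standard variance bound, a form of the "variance drop" lemma in [11].

**Lemma 3** *Let $Y_1,\dots,Y_l$ be functions of independent $0/1$-variables such that each variable affects at most $\Delta$ of them. Then $\operatorname{Var}(\sum_iY_i)\le\Delta\sum_i\operatorname{Var}(Y_i)$.*

**PROOF.** Normalize the nonconstant variables to mean 0 and variance 1. Their products form an orthonormal basis, and each nonempty product occurs in the expansions of at most $\Delta$ of the $Y_i$. Apply the Cauchy–Schwarz inequality to its coefficient in $\sum_iY_i$, and sum over all nonempty products. □

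The second tool is due to Koller and Megiddo [10]. A *cube* is an event that prescribes the values of some variables.

**Lemma 4** *Given independent $0/1$-variables with rational probabilities and a list of $l$ cubes, one can compute in polynomial time a distribution on at most $l+1$ assignments under which every listed cube retains its probability.*

**PROOF.** Suppose we have such a distribution for the first $i$ variables and the cubes truncated to these variables. Append the next variable independently. This gives the correct probabilities for the next truncations and at most doubles the support. On this support, the requirements form a feasible system of $l+1$ linear equations in nonnegative unknowns. Pass to a basic feasible solution. It has polynomial encoding length, since the coefficients are 0 or 1 and the right-hand sides are products of given probabilities and their complements. □

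## 3 Algorithm for Tree-Like Weighted Set Cover

The algorithm covers most elements by randomized rounding of a fractional cover (see [12]) and groups the others into *bundles*. Each bundle can be covered at a known price. A dynamic program then decides which bundles to buy and how to cover the rest.

Throughout Sections 3.1 and 3.2, fix a rational number $\rho\ge3$ and an integer $\lambda$ with
$$12\le\lambda-\ln\rho-3\ln\ln\rho\le14 .$$
Since $\lambda\le18\ln\rho$ and $e^{12}>17\cdot18^3$, we have
$$e^\lambda\ge17\lambda^3\rho. \tag{1}$$
Also, $\log\rho+2\le2\lambda$. We set $b:=k/\rho$ and $\kappa:=3\lambda k$.

### 3.1 Pieces and Checkpoints

We first make the fractional cover exact. Let $x$ be an optimal fractional cover, and put $y_{c,s}:=x_c/\sum_{c'\ni s}x_{c'}\le x_c$ for $s\in c$. For each $c$, let $\theta_1<\theta_2<\cdots$ be the distinct positive values of $y_{c,s}$, and let $\theta_0:=0$. For each $i\ge 1$, create a *piece* $P=\{s\in c:y_{c,s}\ge\theta_i\}$ with *home* $c$, weight $w(P):=w(c)$, and *mass* $z_P:=\theta_i-\theta_{i-1}$. There are at most $mk$ pieces, and
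$$\sum_{P\ni s}z_P=1\quad\text{for all }s\in S,\qquad\sum_Pz_Pw(P)\le\mathrm{LP}. \tag{2}$$

For $s\in P$, let $\operatorname{pos}(P,s)\in\{1,\dots,k\}$ be the position of $s$ when $P$ is sorted by $\prec$.

**Definition 1 (Checkpoint)** *If $2^i\le\operatorname{pos}(P,s)<2^{i+1}$, then the checkpoint $\operatorname{chk}(P,s)$ is $\operatorname{top}(s')$, where $s'$ is the element of $P$ at position $2^i$.*

The top nodes of all elements of $P$ lie above its home. Hence $\operatorname{chk}(P,s)$ is above $\operatorname{top}(s)$.

For an element $s$, let $q(s)$ be the least $q$ such that the pieces $P\ni s$ with $\operatorname{pos}(P,s)\le q$ have total mass at least $1-1/\lambda$. We call these the *primary pieces* of $s$.

By minimality of $q(s)$, the pieces with $\operatorname{pos}(P,s)\ge q(s)$ have mass at least $1/\lambda$. Their checkpoints lie on the path from the root to $\operatorname{top}(s)$. Let $a(s)$ be a median of these checkpoints, weighted by mass. Among these pieces, mass at least $1/(2\lambda)$ has its checkpoint above $a(s)$, and mass at least $1/(2\lambda)$ has its checkpoint below $a(s)$. The pieces of the latter kind are the *backup pieces* of $s$.

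We now extend each element upwards to $a(s)$, setting
$$\hat c:=c\cup\{s: c\text{ lies on the path from }a(s)\text{ to }\operatorname{top}(s)\}.$$
The sets $\hat c$ again have the consistency property. They serve only for bookkeeping: choosing the node $c$ still covers just the elements of $c$.

**Lemma 5** *For every node $c$, we have $|\hat c|\le\kappa$.*

**PROOF.** For a piece $P$, let $E_P$ consist of those $s\in P\cap(\hat c\setminus c)$ for which $\operatorname{chk}(P,s)$ is above $c$. By the choice of $a(s)$, every $s\in\hat c\setminus c$ belongs to $E_P$ for pieces $P$ of total mass at least $1/(2\lambda)$.

We claim that $|E_P|\le|P\cap c|$. Suppose $E_P\neq\emptyset$. Let $s$ be its last element, with $2^i\le\operatorname{pos}(P,s)<2^{i+1}$. The home of $P$ is below $\operatorname{top}(s)$, and so below $c$. The first $2^i$ elements of $P$ have their top nodes above $\operatorname{chk}(P,s)$, and so above $c$. By consistency, they belong to $c$. The elements of $E_P$ therefore have positions strictly between $2^i$ and $2^{i+1}$, which proves the claim.

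Using (2), we obtain
$$\frac{|\hat c\setminus c|}{2\lambda}\le\sum_Pz_P|E_P|\le\sum_Pz_P|P\cap c|=|c|.$$
Thus $|\hat c|\le(2\lambda+1)k\le\kappa$. □

Next we divide the elements into classes. Let $L_0:=1$ and $L_{g+1}:=2^{L_g}$. Put $\Delta_0:=\infty$ and $\Delta_g:=b/L_g^4$ for $g\ge1$. *Class* $g\ge 0$ is
$$S_g:=\{s\in S:\Delta_{g+1}<q(s)\le\Delta_g\}.$$
We consider only nonempty classes. For these, $2^g\le L_g\le k$, and hence $g\le\log^*k$.

The next lemma explains the choice of classes. In higher classes a piece may have more checkpoints, but it creates less dependence between elements.

**Lemma 6** *Let $P$ be a piece and $g$ a class.*

*(a) $P$ is a primary piece of at most $\Delta_g$ elements of $S_g$.*

*(b) Over all $s\in S_g$ for which $P$ is a backup piece, $\operatorname{chk}(P,s)$ takes at most $3\lambda L_g$ values.*

**PROOF.** In (a), the elements have positions at most $\Delta_g$. In (b), they have positions in $(\Delta_{g+1},k]$. The number of intervals $[2^i,2^{i+1})$ meeting this range is at most
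$$\log(k/\Delta_{g+1})+2=\log\rho+4L_g+2\le3\lambda L_g. \qquad\Box$$

### 3.2 Forming Bundles

Consider the following experiment, in which all draws are independent. Let $J:=\lceil\log n\rceil+1$.

**Initial draw.** Draw each piece $P$ with probability $\min\{1,\lambda z_P\}$. Let $R_0$ be the set of elements none of whose primary pieces is drawn.

**Round $j$, for $j=0,\dots,J-1$.** Draw each piece $P$ with probability $\min\{1,6\lambda z_P\}$. If $s\in R_j$ has a backup piece drawn in this round, allot $s$ to the first such piece in a fixed order. The remaining elements of $R_j$ form $R_{j+1}$.

The bounds on the masses of primary and backup pieces give
$$\Pr[s\in R_j]\le e^{1-\lambda}e^{-3j}. \tag{3}$$

Let $C_0$ consist of the homes of the initially drawn pieces and, for each $s\in R_J$, a lightest subset containing $s$.

A *bundle of type* $(j,P,g,v)$ is the set of all elements $s\in S_g$ that were allotted to $P$ in round $j$ and satisfy $\operatorname{chk}(P,s)=v$, provided this set is nonempty. Its *start* is $v$ and its *price* is $w(P)$. *Buying* it means choosing the home of $P$.

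The bundles are disjoint, and $C_0$ covers every element outside them. For an element $s$ of a bundle, the start lies on the path from $a(s)$ to $\operatorname{top}(s)$.

**Definition 2 (Test system)** *A test system specifies, for every node $v$ and class $g$, at most $2^g$ test sets. Each is a subset of $S_g$ of size at most $2\kappa/2^g$ and does not depend on the outcome of the experiment. The pair $(v,g)$ passes level $h$ if all its test sets $X$ satisfy*
$$|X\cap R_h|\le b/2^{g+h}.$$
*A bundle of type $(j,P,g,v)$ is good if $(v,g)$ passes level $0$ or level $j$, and bad otherwise.*

For each good bundle, we fix a level $h\in\{0,j\}$ that is passed and call it the *level* of the bundle. All elements of the bundle lie in $R_h$.

In the next lemma, the distribution is computed without knowing the test system. This matters because our tests will depend on an optimal cover.

**Lemma 7** *One can compute in polynomial time a distribution on polynomially many outcomes of the experiment such that, for every test system,*
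$$\mathbb E\big[w(C_0)+\text{total price of the bad bundles}\big]\le(\lambda+O(1))\,\mathrm{LP}.$$

**PROOF.** Let $A_{P,j}$ be the event that $P$ is drawn in round $j$. The event $s\in R_j$ is a cube, since it says that certain draws before round $j$ do not occur. Apply Lemma 4 to the following cubes, for all pieces $P$, rounds $j$, and elements $s,s'$ (possibly equal):

- the events "$P$ is drawn initially" and $s\in R_J$;
- the event $A_{P,j}$ and its intersections with $\{s\in R_j\}$ and with $\{s,s'\in R_0\}$.

We work with the resulting distribution.

A lightest subset containing a given element has weight at most $\mathrm{LP}$. By (2) and (3), we get $\mathbb E[w(C_0)]\le(\lambda+ne^{-3J})\mathrm{LP}\le(\lambda+1)\mathrm{LP}$.

Fix a type $(j,P,g,v)$ and condition on $A_{P,j}$. In the independent experiment, this event is independent of $R_0$ and $R_j$. By our choice of cubes, the conditional mean of $|X\cap R_j|$ and the conditional mean and variance of $|X\cap R_0|$ therefore equal their unconditional values in the independent experiment, for every fixed set $X$.

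Put $b_g:=b/2^g$, and let $F_h$ be the event that $(v,g)$ fails level $h$. By (1), each test set $X$ of $(v,g)$ satisfies
$$e^{1-\lambda}|X|\le6e\lambda\rho e^{-\lambda}\,b_g\le b_g/\lambda^2. \tag{4}$$
Markov's inequality, (3), and a union bound over the test sets yield
$$\Pr[F_j\mid A_{P,j}]\le2^g\lambda^{-2}(2e^{-3})^j\le2^g\lambda^{-2}9^{-j}. \tag{5}$$

Now let $g\ge1$. Whether $s\in R_0$ depends only on the initial draws of the primary pieces of $s$. By Lemmas 3 and 6(a), together with (3) and (4), the variable $|X\cap R_0|$ has variance at most $\Delta_gb_g/\lambda^2$. Its mean is at most $b_g/2$. Chebyshev's inequality gives
$$\Pr[F_0\mid A_{P,j}]\le2^g\cdot\frac{4\Delta_g}{\lambda^2b_g}=\frac{4^{g+1}}{\lambda^2L_g^4}. \tag{6}$$
Taking the geometric mean of (5) and (6), we obtain
$$\Pr[F_0\cap F_j\mid A_{P,j}]\le\frac{2\cdot3^{g-j}}{\lambda^2L_g^2}.$$
For $g=0$, the same bound follows from (5) alone.

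A bad bundle of type $(j,P,g,v)$ exists only if $A_{P,j}$, $F_0$, and $F_j$ all occur. By Lemma 6(b), for given $P$ and $g$ the node $v$ comes from a fixed set of at most $3\lambda L_g$ nodes. Thus the expected total price of the bad bundles is at most
$$\sum_Pw(P)\cdot6\lambda z_P\sum_{g,j\ge0}3\lambda L_g\cdot\frac{2\cdot3^{g-j}}{\lambda^2L_g^2}\le54\,\mathrm{LP}\sum_{g\ge0}\frac{3^g}{L_g}=O(\mathrm{LP}).\qquad\Box$$

### 3.3 Dynamic Programming with Bounded Congestion

Fix an outcome of the experiment. A *plan* buys some bundles and assigns to every element $s$ of the other bundles a node $\sigma(s)$ containing $s$. Its *cost* is the total price of the bought bundles plus the weight of the image of $\sigma$. Together with $C_0$, a plan yields a set cover of weight at most $w(C_0)$ plus its cost.

The *route* of an assigned element $s$ is the downward path from the start of its bundle to $\sigma(s)$. Every node $c$ on this route satisfies $s\in\hat c$. The *congestion* of a plan is the maximum number of routes containing one node.

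To find a cheapest plan of congestion at most $t$, we use tables similar to those in [8], restricted to rows of size at most $t$. Let $N_c$ be the union of the bundles starting at $c$. Call $X\subseteq\hat c$ a *row* of $c$ if

- $|X|\le t$,
- every element of $X$ belongs to a bundle starting above $c$, and
- $X\cap N_c$ is a union of bundles.

A row describes the elements whose routes contain $c$.

A *partial plan* for $(c,X)$ decides which bundles starting in $T[c]$ to buy. Among those starting at $c$, it buys exactly the ones disjoint from $X$; let $\pi_c(X)$ be their total price. It assigns all elements of $X$, and of the unbought bundles starting in $T[c]$, to nodes of $T[c]$ containing them. At most $t$ routes may contain any node of $T[c]$.

Let $D_c(X)$ be the minimum cost of such a partial plan, and put
$$D'_c(Y):=\min\{D_c(X):X\text{ is a row of }c,\ X\setminus N_c=Y\},$$
where $\min\emptyset=\infty$. Each route containing $c$ either ends there or continues to exactly one child. So, if $c$ has children $c_1,\dots,c_l$ (possibly $l=0$), then
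$$D_c(X)=\pi_c(X)+\min\Big(w(c)\cdot[Y_0\ne\emptyset]+\sum_{i=1}^lD'_{c_i}(Y_i)\Big). \tag{7}$$
The minimum is over all partitions of $X$ into possibly empty sets $Y_0,\dots,Y_l$ with $Y_0\subseteq c$. The bracket is 1 if its condition holds and 0 otherwise.

**Lemma 8** *For $0<t\le\kappa$, a cheapest plan of congestion at most $t$ can be computed in $(2e\kappa/t)^t\cdot|I|^{O(1)}$ time.*

**PROOF.** Evaluate (7) bottom-up. The optimal cost is the value $D'(\emptyset)$ at the root, and a traceback gives the plan. By Lemma 5, each $\hat c$ has at most $(e\kappa/t)^t$ subsets of size at most $t$. We compute the minimum in (7) for all these subsets by incorporating the children one at a time. For each child and each subset, this examines at most $2^t$ splits. □

### 3.4 The Trade-Off

It remains to show that a cheap plan of small congestion exists. This gives our main result.

**Theorem 9** *For every integer $r$ with $3\le r\le k$, a set cover for a TWSC instance of weight at most*
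$$\mathrm{OPT}+(\ln r+4\ln\ln r+O(1))\,\mathrm{LP}$$
*can be computed deterministically in $2^{k/r}\cdot|I|^{O(1)}$ time.*

**PROOF.** Choose $\rho:=c_0r\lceil\log r\rceil$ for a sufficiently large integer constant $c_0$. Then $\lambda=\ln r+4\ln\ln r+O(1)$. For every outcome provided by Lemma 7, apply Lemma 8 with $t:=10b\le\kappa$. Return the lightest cover found. The running time follows from
$$t\log\frac{2e\kappa}{t}\le\frac{10k}{\rho}\log(2\lambda\rho)\le\frac kr .$$

*The tests.* Fix an optimal cover, and assign to every $s\in S$ a member $\sigma^*(s)$ of it containing $s$. For a node $v$ and a class $g$, let
$$W_{v,g}:=\{s\in S_g:v\text{ lies on the path from }a(s)\text{ to }\sigma^*(s)\}.$$
Since $W_{v,g}\subseteq\hat v$, we have $\sum_g|W_{v,g}|\le\kappa$.

Sort $W_{v,g}$ by the preorder number of $\sigma^*(s)$ in $T$. Cut it into consecutive segments of length $\lceil\kappa/2^g\rceil$, the last one possibly shorter. There are at most $2^g$ segments. Each has size at most $2\kappa/2^g$, because $2^g\le\kappa$. So the segments form a test system.

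By Lemma 7, one of the computed outcomes has the property that $w(C_0)$ plus the price of the bad bundles is at most $(\lambda+O(1))\mathrm{LP}$. For this outcome, consider the plan that buys the bad bundles and assigns the elements of good bundles according to $\sigma^*$. The image of this assignment has weight at most $\mathrm{OPT}$. It therefore suffices to show that the plan has congestion at most $10b$.

*The congestion.* Fix a node $u$, a class $g$, and a level $h$. Let $U$ be the set of elements of class $g$ that lie in good bundles of level $h$ and whose routes contain $u$. Suppose $U\ne\emptyset$. The starts of the bundles meeting $U$ are all above $u$. Let $v$ be the lowest of them. Then $(v,g)$ passes level $h$, and the route of every element of $U$ contains $v$. Hence $U\subseteq Z\cap R_h$, where
$$Z:=\{s\in W_{v,g}:\sigma^*(s)\text{ is below }u\}\subseteq W_{u,g}.$$

The nodes below $u$ are consecutive in preorder, so $Z$ is an interval of the sorted set $W_{v,g}$. It meets at most $2^g|Z|/\kappa+2$ segments, and each segment contains at most $b/2^{g+h}$ elements of $R_h$. Consequently,
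$$|U|\le\frac b{2^h}\Big(\frac{|W_{u,g}|}\kappa+\frac2{2^g}\Big).$$
Summing over $g\ge0$ and $h\ge0$ shows that at most $2b(1+4)=10b$ routes contain $u$. □

**Corollary 10** *For fixed $0<\gamma<1$ and sufficiently large $k$, TWSC can be approximated within factor $(1-\gamma)\ln k$ in $2^{O(k^\gamma\log^4k)}\cdot|I|^{O(1)}$ time. Assuming ETH, the exponent $\gamma$ in the running time cannot be replaced by a smaller constant.*

**PROOF.** Apply Theorem 9 with $r=\lfloor k^{1-\gamma}/(c_1\ln^4k)\rfloor$ for a sufficiently large constant $c_1$. The second statement follows from Proposition 2. □

Choosing $r=\max\{3,\lceil k/\log|I|\rceil\}$ makes the running time polynomial. For example, if $k\le(\log|I|)^2$, we obtain factor $(\frac12+o(1))\ln k$ in polynomial time.

## 4 The Cost of Reducing the Subset Size

We now return to the more direct approach from the introduction. Call a subcollection *$t$-reducing* if it leaves at most $t$ uncovered elements in every subset of $C$. Deleting the covered elements then gives a TWSC instance with parameter at most $t$.

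### 4.1 An Upper Bound

The proof of Theorem 9 shared the available congestion among the classes. Here we give every class its own allowance, which loses a factor equal to the number of classes.

**Theorem 11** *Let $k\ge2$, let $t$ be rational with $1\le t\le k$, and put $\rho:=2(1+\log^*k)\,k/t$. A $t$-reducing subcollection of weight at most $(\ln\rho+3\ln\ln\rho+O(1))\,\mathrm{LP}$ can be computed in polynomial time.*

**PROOF.** As test sets for $(v,g)$, use any partition of $\hat v\cap S_g$ into at most $2^g$ sets of size at most $\lceil\kappa/2^g\rceil$. For each outcome from Lemma 7, take $C_0$ and buy all bad bundles. The lightest of these subcollections satisfies the weight bound.

All uncovered elements lie in good bundles. Fix a node $u$, and consider its uncovered elements of class $g$ in bundles of level $h$, if there are any. The starts of these bundles are above $u$. Let $v$ be the lowest one. By consistency of the extended sets, all the elements under consideration lie in $\hat v\cap S_g\cap R_h$. Since $(v,g)$ passes level $h$, there are at most $b/2^h$ of them. Summing over all levels and the at most $1+\log^*k$ classes gives at most $2b(1+\log^*k)=t$. □

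### 4.2 A Matching Lower Bound for Halving

The dependence on $\log^*k$ cannot be removed. Our building block is the standard integrality gap example for Set Cover (see [12]).

Fix $d\ge1$ and put $Q:=2^d-1$. An *item* consists of $Q$ disjoint sets of elements, called *atoms*, indexed by the nonzero vectors of $\mathbb F_2^d$. For every nonzero $y\in\mathbb F_2^d$, it has an *item subset*: the union of the atoms whose index has inner product 1 with $y$. All its item subsets have the same weight, which we call the weight of the item.

Each atom lies in $2^{d-1}$ item subsets, so an item can be covered fractionally for less than twice its weight. On the other hand, fewer than $d$ of its subsets always leave an entire atom uncovered. Given a subcollection, call an item *expensive* if at least $d$ of its subsets are chosen.

Put $G:=4Q$. We construct rooted subset trees $H_0,\dots,H_G$, using a positive integer $M$ chosen later so that all sizes are integral. The tree $H_g$ has the following properties.

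1. Its elements are partitioned into items of total weight $g$. The item subsets are leaves. All other nodes, including the root, are called *auxiliary*.
2. Every node has at most $(g+2Q)M$ elements.
3. There are $B_g$ distinguished auxiliary nodes, called *exits*, each with $gM$ elements. The number $B_g$ does not depend on $M$.

The tree $H_0$ is a single empty node, which is also its exit. To construct $H_{g+1}$, put $B:=B_g$, $f:=2QB$, and $\ell:=64B$. Start with a complete $f$-ary tree of depth $\ell$, called the *skeleton*.

**New items.** Create an item of weight $f^{-\ell}$ for each skeleton leaf. For each skeleton node $u$ at depth $i\ge1$, put $M/f^{\ell-i}$ new elements into every atom of every item below $u$. These $QM$ elements are *born* at $u$. For any skeleton node $u$, let $V_u$ consist of the elements that are born above $u$ and belong to items below $u$. Then
$$|V_u|\le QM(1+f^{-1}+f^{-2}+\cdots)\le2QM.$$

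**Copies of $H_g$.** For each inner skeleton node $u$, at depth $i$, remove the edges to its children. Attach the roots of $2Q$ disjoint copies of $H_g$ to $u$, and attach the $f$ former children to the $2QB$ exits of these copies, one to each. Multiply the item weights in these copies by $1/(2Q\ell f^i)$. To every auxiliary node of a copy, add the elements of $V_u$ whose items lie below that copy. These number $|V_u|/(2Q)\le M$.

**Skeleton nodes.** The skeleton root is empty. Every other skeleton node $u$ is the set $V_u\cup X_u$, where $X_u$ consists of the $gM$ original elements of the exit to which $u$ is attached. Attach the subsets of each new item to its skeleton leaf.

**New exits.** For each nonroot skeleton node $u$ and each way of selecting one atom from every new item below $u$, attach a new leaf to $u$. It consists of $X_u$ and the $M$ elements born at $u$ in the selected atoms. These leaves are the exits of $H_{g+1}$.

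A new element occurs along the path from its birth node to the skeleton leaf of its item, in the auxiliary nodes of the copies traversed, and in some attached leaves. An element of a copy is extended only from an exit containing it to the attached skeleton node and that node's new exits. So the consistency property holds.

The new items have total weight 1, and the scaling factors of the copies sum to 1. This gives Property 1. Properties 2 and 3 follow from the size bounds above.

**Lemma 12** *Choose any collection of item subsets of $H_g$, and let $\omega$ be the total weight of the expensive items. Then some exit has at least $(7g/8-\omega)M$ uncovered elements.*

**PROOF.** The claim is trivial for $g=0$. Assume it for $g$ and consider $H_{g+1}$. For a copy $H$ of $H_g$, let $\omega(H)$ be the weight of its expensive items before scaling. In each copy, mark one exit having at least $(7g/8-\omega(H))M$ uncovered original elements.

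Choose a uniformly random root-to-leaf path $u_0,\dots,u_\ell$ in the skeleton, and let $H^i$ be the copy between $u_{i-1}$ and $u_i$. Let $\xi_i$ indicate that $u_i$ is attached to the marked exit of $H^i$. Given $u_{i-1}$ and $H^i$, this has probability $1/B$. Thus the $\xi_i$ are independent, and $\xi_i$ is independent of $H^i$. The variable
$$\Xi:=\frac B\ell\sum_{i=1}^\ell\xi_i$$
has mean 1 and variance at most $B/\ell=1/64$. Hence $\mathbb E|\Xi-1|\le1/8$.

Let $\zeta$ indicate that the item at $u_\ell$ is expensive. By the choice of weights,
$$\omega=\frac1\ell\sum_i\mathbb E[\omega(H^i)]+\mathbb E[\zeta].$$
Let $\varphi(u)$ be the fraction of the new items below $u$ that are expensive. Then $\varphi(u_i)=\mathbb E[\zeta\mid u_i]$, and $u_i$ determines $\xi_i$. Therefore
$$\frac B\ell\sum_i\mathbb E\big[\xi_i\big(\omega(H^i)+\varphi(u_i)\big)\big]=\frac1\ell\sum_i\mathbb E[\omega(H^i)]+\mathbb E[\Xi\zeta]\le\omega+\frac18 .$$

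The left-hand side is a weighted average over skeleton nodes attached to marked exits. So some such node $u$, attached to a copy $H$, satisfies $\omega(H)+\varphi(u)\le\omega+1/8$. Select an uncovered atom from every new item below $u$ that is not expensive, and any atom from the others. The number of uncovered elements in the corresponding new exit is at least
$$\big(7g/8-\omega(H)+1-\varphi(u)\big)M\ge\big(7(g+1)/8-\omega\big)M.\qquad\Box$$

**Theorem 13** *Over all TWSC instances with subsets of size at most $k$, the supremum of the ratio between the minimum weight of a $k/2$-reducing subcollection and $\mathrm{LP}$ is $\Theta(\log\log^*k)$ as $k\to\infty$.*

**PROOF.** The upper bound is Theorem 11 with $t=k/2$.

For the lower bound, let $M_0(d)$ be the product of the numbers $f^\ell$ over the $G$ construction steps. Every positive multiple of $M_0(d)$ is a valid choice of $M$. In each step,
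$$f^\ell=(2QB_g)^{64B_g}\le B_{g+1}\le2f^\ell Q^{f^\ell}.$$
Thus $\log^*(B_g+Q)$ grows by $O(1)$ per step, and $M_0(d)\le B_G^{\,G}$. It follows that $\log^*(72QM_0(d))=O(G)=O(2^d)$.

Given a sufficiently large $k$, choose the largest $d$ with $72QM_0(d)\le k$. By maximality, $\log^*k=O(2^d)$, so $d\ge\log\log^*k-O(1)$. Let $M$ be the largest multiple of $M_0(d)$ with $6QM\le k$. Then $M\ge12M_0(d)$, and hence
$$k<6Q(M+M_0(d))\le\tfrac{13}{8}GM .$$

Take $H_G$ and give every auxiliary node weight $dG$. All subsets have size at most $(G+2Q)M=6QM\le k$, and $\mathrm{LP}\le2G$.

A $k/2$-reducing subcollection containing an auxiliary node has weight at least $dG$. For one consisting only of item subsets, Lemma 12 gives $7G/8-\omega\le13G/16$. So $\omega\ge G/16$, and the subcollection has weight at least $d\omega\ge dG/16$. In both cases, the ratio is at least $d/32$. □

Theorem 13 is a gap relative to the fractional optimum. It makes no claim of computational hardness.

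## 5 Applications to Tree Decompositions and Steiner Multicut in Trees

The *primal graph* of a set system has the elements as vertices. Two elements are adjacent if some subset contains both.

**Corollary 14** *Given a Weighted Set Cover instance with positive rational weights, a tree decomposition of its primal graph of width less than $k$, and an integer $3\le r\le k$, one can deterministically achieve approximation factor $\ln r+4\ln\ln r+O(1)$ in $2^{k/r}\cdot|I|^{O(1)}$ time.*

**PROOF.** Each subset is a clique of the primal graph and therefore lies in a bag. Attach it to such a bag as a leaf. Regard the bags as additional subsets, each heavier than the entire original collection. This gives a TWSC instance with the same optimum. Apply Theorem 9. If the output contains a bag, replace the output by the original collection. □

Guo and Niedermeier applied their algorithm to Multicut in Trees. Their reduction also handles the following generalization (see [1]).

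**Steiner Multicut in Trees:**
**Input:** A tree with positive rational edge weights and a family of terminal sets, each consisting of at least two nodes.
**Task:** Find a minimum weight edge set whose deletion leaves no terminal set within a single component.

**Corollary 15** *Suppose that every node lies in at most $k$ of the subtrees spanned by the terminal sets. For every integer $3\le r\le k$, Steiner Multicut in Trees can then be approximated within factor $\ln r+4\ln\ln r+O(1)$ in $2^{k/r}\cdot|I|^{O(1)}$ time.*

**PROOF.** Take the terminal sets as elements. Associate with every node and every edge the terminal sets whose spanned subtrees contain it. These subsets have size at most $k$ and are consistent on the tree obtained by subdividing each edge. The edge subsets inherit the edge weights, and the node subsets receive prohibitive weights as in Corollary 14. An edge set is feasible exactly when its subsets cover all elements, so Theorem 9 applies. □

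## 6 Conclusion

We have connected the exact algorithm of Guo and Niedermeier [8] with the greedy approximation. Reducing the exponent to $k/r$ costs an approximation factor of $(1+o(1))\ln r$, independently of $k$ and of the size of the instance. Reducing the subset size itself is inherently more expensive relative to the fractional optimum: already halving it costs a factor of $\Theta(\log\log^*k)$ in the worst case.

Several questions remain. Our additive constants are large, so Theorem 9 does not improve on Proposition 1 for small $r$. Can one achieve factor $1+\ln r$ in $2^{O(k/r)}\cdot|I|^{O(1)}$ time, or at least remove the term $4\ln\ln r$? Our conditional lower bound covers only the case that $r$ is a fixed power of $k$, and it would be interesting to prove a matching one for constant $r$. Finally, does a similar trade-off hold for covering problems whose subsets are given implicitly, such as non-metric facility location?

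## References

[1] K. Bringmann, D. Hermelin, M. Mnich, and E. J. van Leeuwen. Parameterized complexity dichotomy for Steiner Multicut. *Journal of Computer and System Sciences*, 82(6):1020–1043, 2016.

[2] P. Chalermsook, F. V. Fomin, T. Hamm, T. Korhonen, J. Nederlof, and L. Orgo. Polynomial-time approximation of Independent Set parameterized by treewidth. arXiv:2307.01341, 2023.

[3] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

[4] M. Cygan, M. M. Halldórsson, and G. Kortsarz. Tight bounds on subexponential time approximation of Set Cover and related problems. arXiv:2008.05374, 2020.

[5] M. Cygan, Ł. Kowalik, M. Pilipczuk, and M. Wykurz. Exponential-time approximation of hard problems. arXiv:0810.4934, 2008.

[6] M. Cygan, Ł. Kowalik, and M. Wykurz. Exponential-time approximation of weighted set cover. *Information Processing Letters*, 109(16):957–961, 2009.

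[7] A. Czumaj, M. M. Halldórsson, A. Lingas, and J. Nilsson. Approximation algorithms for optimization problems in graphs with superlogarithmic treewidth. *Information Processing Letters*, 94(2):49–53, 2005.

[8] J. Guo and R. Niedermeier. Exact algorithms and applications for Tree-like Weighted Set Cover. *Journal of Discrete Algorithms*, 4(4):608–622, 2006.

[9] A. Gupta, E. Lee, and J. Li. A local search-based approach for set covering. In *Proc. of 6th SOSA*, 2023, SIAM.

[10] D. Koller and N. Megiddo. Constructing small sample spaces satisfying given constraints. *SIAM Journal on Discrete Mathematics*, 7(2):260–274, 1994.

[11] M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 53(7):2317–2329, 2007.

[12] V. V. Vazirani. *Approximation Algorithms*. Springer, 2001.
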